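# Below Square-Root Regret without Smooth Policies: Minimax Rates for General Parametrization in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret in infinite-horizon average reward Markov Decision Processes (MDPs) with a general policy class. Ganesh, Mondal and Aggarwal obtained regret $\tilde{\mathcal O}(\sqrt T)$ above an approximation floor, assuming ergodicity, bounded and smooth scores, and Fisher non-degeneracy. We give an algorithm that needs only averaged mixing, Lipschitz action probabilities, and a derivative-free form of gradient domination. Its regret above the floor is always $\tilde{\mathcal O}(\sqrt T)$. It also adapts to an unknown noise exponent $\alpha\in[0,1]$: when the floor is small, the rate becomes $\tilde{\mathcal O}(T^{(1-\alpha)/(2-\alpha)})$, which is polylogarithmic at $\alpha=1$. A lower bound matches this rate, up to logarithms, jointly in the horizon, mixing time, covering dimension, domination constant and noise level. The algorithm takes time exponential in the dimension. For smooth policies, a second algorithm attains the square-root bound in polynomial time.

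## 1 INTRODUCTION

In average reward reinforcement learning, an agent follows one uninterrupted trajectory and is judged by the reward it collects along the way. When the state space is large, it searches a parametrized family of policies instead of estimating a model.

For such families, Ganesh, Mondal and Aggarwal (2025a), henceforth GMA, proved

$$\mathbb E[\mathrm{Reg}_T]\le T\sqrt{\epsilon_{\rm bias}}+\tilde{\mathcal O}\big(\sqrt A\,t_{\rm hit}\,t_{\rm mix}^2G^4\mu^{-2}\sqrt T+\cdots\big).\tag{1}$$

Here $A$ counts the actions, $t_{\rm hit}$ is at least the number of states, $G$ bounds the score, and $\mu$ bounds the Fisher matrix from below. The omitted terms are also of order $\sqrt T$, and one involves a bound $B$ on the Hessian of the log-policy.

The hypotheses of (1) exclude ReLU networks, Gaussian policies, and classes in which an action probability can reach zero. Its rate also stays at $\sqrt T$ when good policies almost always agree on the action. We therefore ask:

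> *What is the optimal regret for a general policy class with no differentiability, and when can a single algorithm do better than $\sqrt T$?*

We answer this up to logarithmic factors for Lipschitz classes in which every poor policy has a better one nearby. Under the hypotheses of GMA, our bound gives (1) without $\sqrt A$, $t_{\rm hit}$ and $B$.

### 1.1 Related Works

| Algorithm | Regret above the floor | Policies | Chains |
|---|---|---|---|
| Bai et al. (2024) | $T^{3/4}$ | bounded, smooth score | ergodic |
| GMA | $\sqrt T$ | bounded, smooth score | ergodic |
| Ganesh and Aggarwal (2025) | $\sqrt T$ plus critic error | bounded, smooth score | unichain |
| **Algorithm 1** | $\sqrt T$; $T^{\frac{1-\alpha}{2-\alpha}}$ for a small floor | Lipschitz | averaged mixing |
| **Algorithm 2** | $\sqrt T$ | bounded, smooth score | averaged mixing |
| **Lower bound** | $T^{\frac{1-\alpha}{2-\alpha}}$ | Lipschitz | averaged mixing |

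*Table 1: Dependence on $T$, without logarithms. Each row also assumes a condition relating local to global optimality.*

**Parametrized Policies with Average Reward:** Ganesh et al. (2025b) remove knowledge of the mixing time at the price of a critic error. Naskar et al. (2026) show that the usual assumptions, imposed on all of $\mathbb R^d$, already place every policy within the floor. They obtain $\tilde{\mathcal O}(\varepsilon^{-2})$ sample complexity for differentiable policies under different conditions, which we do not claim to subsume. We avoid the degeneracy by allowing constrained parameter sets and imposing domination only on policies at least as good as the initial one.

**Gradient Domination in Discounted MDPs:** Kakade and Langford (2002), Bhandari and Russo (2024) and Sherman et al. (2025) derive global guarantees from local improvement. With restarts and bounded, mean-square smooth scores, Cesani et al. (2026) obtain $\tilde{\mathcal O}(\varepsilon^{-2})$ sample complexity, cubic in the domination constant. Their lower bound matches in $\varepsilon$.

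**Learning over Policy Sets:** Elimination with a sparse exploration distribution comes from contextual bandits (Dudík et al., 2011; Agarwal et al., 2014). Metelli et al. (2021) and Eldowa et al. (2024) share trajectories among policies when episodes are independent. Our noise condition follows Tsybakov (2004) and the disagreement-based analysis of Foster et al. (2021).

### 1.2 Technical Novelty and Contributions

**Difference from the Episodic Setup:** On one trajectory, each policy begins its episodes from its own unknown state distribution, which biases pooled importance sampling. Each change of policy can also cost a mixing time in regret.

**Technical Novelty:**

- **Resets at no cost.** Nearby policies share a large common component. With constant probability, a whole window of actions comes from it, and the state then forgets which policy is running. This applies the splitting of Nummelin (1978) to the policy class.
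- **A short design learned online.** Multiplicative weights select a list of policies that covers all remaining candidates. The proof uses a coverability potential as in Xie et al. (2023). Rejection sampling shortens the list as the candidates come to agree, which gives the fast rates.
- **A sequential lower bound.** The learner must decode a hidden path one level at a time, as in chain constructions for stochastic optimization (Arjevani et al., 2023). A stopped change of measure makes the argument valid for arbitrary algorithms.

**Key Contributions:** Theorem 1 is the adaptive upper bound, and Theorem 2 is the matching lower bound. Theorem 3 removes knowledge of the mixing time. Theorem 4 gives the polynomial-time result.

## 2 SETUP

The MDP is $(\mathcal S,\mathcal A,r,P,\rho)$, with standard Borel spaces and rewards in $[0,1]$. Policies are densities with respect to a fixed measure on $\mathcal A$, so integrals over actions are sums when $\mathcal A$ is finite. A policy $\pi$ has state kernel $P_\pi$ and mean reward $r_\pi$. We write $\nu(g)=\int g\,d\nu$, $\mathrm{sp}(g)=\sup g-\inf g$ and $\|\nu\|_{\rm TV}=\sup_E|\nu(E)|$.

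The class $\{\pi_\theta\}$ is indexed by a metric space $\Theta$, with closed balls $\mathbb B(\theta,u)$ and an initial point $\theta_0$.

**Assumption 1 (Averaged mixing).** There is an integer $\tau\ge1$ such that every $P_\theta$ has a stationary law $\nu_\theta$ with

$$\Big\|\sum_{t=0}^{n-1}\big(P_\theta^t(s,\cdot)-\nu_\theta\big)\Big\|_{\rm TV}\le\tau\qquad\text{for all }n,s.$$

Periodic chains and transient states are allowed. Let $J(\theta)=\nu_\theta(r_\theta)$, let $J^*$ be the optimal average reward, and set

$$\mathrm{Reg}_T=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big).$$

The *spread* of a finite set $\mathcal E\subset\Theta$ is

$$\Omega_{\mathcal E}(s)=\int\Big(\max_{\theta\in\mathcal E}\pi_\theta(a|s)-\min_{\theta\in\mathcal E}\pi_\theta(a|s)\Big)da .$$

**Assumption 2 (Lipschitz class).** There are $\Gamma>0$, $d\ge1$ and $R_0\ge1/(\Gamma\tau)$ such that, for all $\theta$ and $0<\xi\le u\le R_0$:

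- (a) $\Omega_{\mathcal E}\le\Gamma u$ for every finite $\mathcal E\subset\mathbb B(\theta,u)$;
- (b) $\mathbb B(\theta,u)$ contains a $\xi$-net of size at most $(3u/\xi)^d$.

**Remark 1.** Part (b) holds for every subset of a $d$-dimensional normed space. Part (a) holds for finitely many actions with uniformly Lipschitz probabilities. It also holds for scalar Gaussian policies with fixed variance and uniformly Lipschitz means.

Throughout, $T\ge2$ and $\delta\in(0,1/2]$. The letter $C$ denotes absolute constants, and $\tilde{\mathcal O}$ hides only these and powers of $\log(T/\delta)$.

## 3 PROPOSED ALGORITHMS

Define

$$\ell=\lceil\log_2(16T/\delta)\rceil,\qquad N=8\tau\ell,\qquad R=\min\{R_0,1/(\Gamma N)\},$$
$$\iota=\lceil d\log(4T)+\log(32T/\delta)\rceil,\qquad\Lambda=\lceil8+8\log(1+T)\rceil,\qquad M=\iota\Lambda,$$
$$\eta_j=2^{-j},\qquad b_j=12\cdot2^j,\qquad m_j=Mb_j .$$

Under Assumption 2, $R=1/(\Gamma N)$. The minimum matters only when $\tau$ is replaced by a guess.

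**Envelopes:** Fix a centre $c$ and a finite set $\mathcal E\subset\mathbb B(c,R)$ containing $c$, so that $\Omega_{\mathcal E}\le1/N$. Let $\underline\pi=\min_{\mathcal E}\pi_\theta$ and $\overline\pi=\max_{\mathcal E}\pi_\theta$. Normalizing them at each state gives policies $\pi^-$ and $\pi^+$. Every $\theta\in\mathcal E$ satisfies $\pi_\theta\ge(1-1/N)\pi^-$, so for some policy $\pi_\theta^{\rm res}$,

$$\pi_\theta=(1-1/N)\,\pi^-+(1/N)\,\pi_\theta^{\rm res}.\tag{2}$$

**Blocks:** A block has $2N$ steps, numbered from zero. At its start, draw independent $U$ and $U'$, each a sum of $\ell$ independent uniform variables on $\{0,\dots,8\tau-1\}$. The block's *episode* is $z=(s_t,a_t)_{t=U}^{U+U'}$, and $Y(z)$ is the last reward of the episode.

- A *probe block* plays $\pi^-$ for $U$ steps and $\pi^+$ afterwards. It outputs $z$.
- An *evaluation block* for $\theta$ plays $\pi_\theta$. At each of the first $N$ steps it tosses a coin with heads probability $1-1/N$. During the first $U$ steps, the coin selects the component in (2), with heads selecting $\pi^-$. The block outputs $z$ if all $N$ coins are heads, and nothing otherwise.

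An evaluation block gives an output with probability $p_0=(1-1/N)^N\ge1/3$.

**Value Estimation:** With products taken over the episode, let

$$f_\theta=\prod_t\frac{\pi_\theta(a_t|s_t)}{\pi^+(a_t|s_t)} .$$

Define $\underline f$ and $\overline f$ in the same way from $\underline\pi$ and $\overline\pi$. Put $\varphi_\theta=f_\theta-\underline f$ and $\overline\varphi=\overline f-\underline f$. An episode has at most $N$ steps, so

$$0\le\varphi_\theta\le\overline\varphi\le(1+1/N)^N\le3.$$

We read $0/0$ as $0$. The estimator (3) below is a regularized balance heuristic (Veach and Guibas, 1995).

---

**Algorithm 1: Local Policy Elimination.** Set $c=\theta_0$, and stop after $T$ steps.

1. *Start a stage.* Let $\mathcal E$ consist of $c$ and an $(R/T)$-net of $\mathbb B(c,R)$, with $|\mathcal E|\le(4T)^d$. Set $j=1$.
2. *Probe.* Form the envelopes of $\mathcal E$. Set $w\equiv1$ on $\mathcal E$, set $D=\iota\overline\varphi$, and let $\mathcal D$ be an empty list. Repeat $m_j$ times:
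   - Draw $\vartheta\in\mathcal E$ with probability proportional to $w$.
   - Obtain $z$ from a probe block, and accept it with probability $\overline\varphi(z)/3$.
   - On acceptance, multiply every $w(\theta)$ by $1+\iota\varphi_\theta(z)/D(z)$. Then append $\vartheta$ to $\mathcal D$ and add the function $f_\vartheta$ to $D$.
3. *Evaluate.* For each entry of $\mathcal D$, run $b_j$ consecutive evaluation blocks. Summing over all their outputs, set
$$\hat J(\theta)=\frac1{p_0b_j}\sum_z\frac{Y(z)\varphi_\theta(z)}{D(z)}.\tag{3}$$
4. *Pad.* If $j\ge2$, play $\pi_c$ until this phase is at least twice as long as the previous one.
5. *Eliminate.* Let $\hat\theta$ maximize $\hat J$ on $\mathcal E$. Delete every $\theta$ with $\hat J(\theta)<\hat J(\hat\theta)-3\eta_j$. If $c$ is deleted, set $c=\hat\theta$ and go to step 1. Otherwise increase $j$ by one and go to step 2.

Steps 2–5 form *phase* $j$ of the stage.

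---

The second algorithm is for closed convex $\Theta\subset\mathbb R^d$ and twice continuously differentiable log-policies with

$$\|\nabla\log\pi_\theta(a|s)\|\le G,\qquad\|\nabla^2\log\pi_\theta(a|s)\|\le B.\tag{4}$$

It reuses on-policy data, as in Metelli et al. (2018). For this algorithm put $\chi=\lceil1+B/G^2\rceil$, $\ell=\lceil\log_2(16\chi T/\delta)\rceil$, $N=8\tau\ell$, $R=1/(3GN)$ and $\iota'=\lceil d\log(12\chi T)+\log(4T/\delta)\rceil$.

---

**Algorithm 2: Policy Gradient with Sample Reuse.** Set $c=\theta_0$ and $j=1$, and repeat the following round.

1. Play $\pi_c$ for $32\iota'4^j$ blocks of $N$ steps. From each, take the first $U'+1$ steps as an episode.
2. Let $\hat J(\theta)$ be the average of $YW_\theta$ over these episodes, where $W_\theta=\prod_t\pi_\theta(a_t|s_t)/\pi_c(a_t|s_t)$.
3. Start from $\theta=c$, and repeat at most $\chi2^j$ times. Maximize $\langle\nabla\hat J(\theta),\theta'-\theta\rangle$ over $\theta'\in\mathbb B(\theta,\eta_jR/\chi)$. If the maximum is at least $3\eta_j^2/\chi$, move to $\theta'$. Otherwise declare a stall and leave the loop.
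4. Set $c=\theta$. After a stall, increase $j$ by one.

---

## 4 MAIN RESULTS

Let $\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}$. The next two assumptions refer to a radius $u$. Neither algorithm uses their constants.

**Assumption 3 (Local improvability).** There are $\epsilon\ge0$ and $\kappa\ge1/\Gamma$ such that every $c\in\Theta_0$ satisfies

$$J^*-J(c)\le\epsilon+\Big(1+\frac\kappa u\Big)\Big(\sup_{\mathbb B(c,u)}J-J(c)\Big).$$

We call $\epsilon$ the floor. At a fixed radius, this condition permits suboptimal stationary points and narrow local maxima.

**Assumption 4 (Noise exponent).** There are $\alpha\in[0,1]$ and $\beta>0$ such that, for every $c\in\Theta_0$ and every finite $\mathcal E\subset\mathbb B(c,u)$ containing $c$,

$$\nu_c(\Omega_{\mathcal E})\le\beta\,\Gamma u\,\max_{\theta\in\mathcal E}\big(J^*-J(\theta)\big)^\alpha .$$

With the convention $0^0=1$, Assumption 4 always holds for $\alpha=0$ and $\beta=1$. Define

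$$V=d\,\tau^4(\kappa\Gamma)^3 .$$

**Theorem 1 (Regret bound for Algorithm 1).** Let Assumptions 1 and 2 hold, and let Assumption 3 hold at radius $R$.

(a) With probability at least $1-\delta$, $\mathrm{Reg}_T\le T\epsilon+\tilde{\mathcal O}(\sqrt{VT})$.

(b) If Assumption 4 holds at radius $R$ and $\delta=1/T$, then

$$\mathbb E[\mathrm{Reg}_T]\le T\epsilon+\tilde{\mathcal O}\Big((\beta V)^{\frac1{2-\alpha}}T^{\frac{1-\alpha}{2-\alpha}}+\sqrt{\beta\epsilon^\alpha VT}+\frac V{\kappa\Gamma\tau}\Big).$$

**Theorem 2 (Lower bound).** There are absolute constants $c_*,C_*>0$ with the following property. Let $\tau\ge8$ and $d\ge C_*$ be integers, $\kappa\Gamma\ge\max\{1,C_*/\tau\}$, $\alpha\in[0,1]$ and $\beta>0$. Put $\gamma_*=(\beta V/T)^{1/(2-\alpha)}$, and suppose that $C_*\gamma_*\le\beta\gamma_*^\alpha\le1$.

Then there are a policy class and a finite family of finite MDPs satisfying Assumptions 1–4 at all radii $u\le R_0$, with $\epsilon\le\gamma_*$, such that every algorithm has, on one of them,

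$$\mathbb E[\mathrm{Reg}_T]\ge T\epsilon+c_*(\beta V)^{\frac1{2-\alpha}}T^{\frac{1-\alpha}{2-\alpha}} .$$

The condition on $\gamma_*$ holds for all large $T$ if $0<\alpha<1$, or if $\alpha=0$ and $\beta=1$. On these instances the first term inside $\tilde{\mathcal O}$ in Theorem 1(b) dominates the other two, so the bounds match.

**Theorem 3 (Unknown mixing time).** Let Assumptions 1–3 hold at all radii $u\le R_0$. There is an algorithm, given only the policy class with its constants $\Gamma,d,R_0$, and $\theta_0,T,\delta$, for which with probability at least $1-\delta$,

$$\mathrm{Reg}_T\le T\epsilon+\tilde{\mathcal O}\big(\tau^4(\kappa\Gamma)^3\sqrt{dT}\big).$$

**Theorem 4 (Regret bound for Algorithm 2).** Let (4) and Assumption 1 hold, put $\Gamma=3G$, and let Assumption 3 hold at all radii $u\le1/G$. Then Algorithm 2 satisfies the bound of Theorem 1(a), with additional powers of $\log(2\chi)$. It uses $\mathcal O(\chi T^{3/2})$ policy evaluations, score evaluations and linear maximizations.

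The next result connects our assumptions to those of GMA. In a finite ergodic MDP, fix a deterministic optimal policy $a^*(\cdot)$. Let $\mathrm{gap}(s)$ be the smallest loss in optimal action value from choosing $a\ne a^*(s)$.

**Proposition 1.** Let the MDP be finite and ergodic, let $\Theta=\mathbb R^d$, and let $\log\pi_\theta$ be continuously differentiable with score bounded by $G$. Suppose that GMA's transferred error bound $\epsilon_{\rm bias}$ and Fisher bound $\mu$ hold on $\Theta_0$.

(a) Assumptions 1–3 hold at all radii $u\le R_0=1/G$, with $\tau=2t_{\rm mix}$, $\Gamma=3G$, $\kappa=G/\mu$ and $\epsilon=\sqrt{\epsilon_{\rm bias}}$. Also $d\le G^2/\mu$. Hence Theorem 1(a) gives

$$\mathrm{Reg}_T\le T\sqrt{\epsilon_{\rm bias}}+\tilde{\mathcal O}\big(t_{\rm mix}^2G^4\mu^{-2}\sqrt T\big).$$

(b) Suppose that $0<\alpha<1$ and $\nu_c\{\mathrm{gap}<y\}\le(y/\Delta)^{\alpha/(1-\alpha)}$ for all $y>0$ and $c\in\Theta_0$. Alternatively, suppose that $\alpha=1$ and $\mathrm{gap}\ge\Delta>0$ everywhere. Then Assumption 4 holds with $\beta=4\Delta^{-\alpha}$. This part uses neither $\epsilon_{\rm bias}$ nor $\mu$.

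**Remark 2 (A zero floor).** In a finite ergodic MDP, let $\Theta$ be a convex set of policies of dimension $d$, with distance $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_{\rm TV}$. Assumption 2 holds with $\Gamma=2A$ and $R_0=1$. Suppose that for each $\pi\in\Theta$ we have $\nu_{a^*}\le\kappa\nu_\pi$, and that $\Theta$ contains a policy $\pi'$ greedy for the advantage $A^\pi$. For $\pi_u=(1-u)\pi+u\pi'$, the argument of Kakade and Langford (2002) gives

$$J(\pi_u)-J(\pi)=u\,\nu_{\pi_u}\big(\max_aA^\pi(\cdot,a)\big)\ge(u/\kappa)\big(J^*-J(\pi)\big).$$

So Assumption 3 holds with $\epsilon=0$ from every initial policy. If also $\mathrm{gap}\ge\Delta$, then $1-\pi(a^*(s)|s)\le t_{\rm hit}(J^*-J(\pi))/\Delta$, where $t_{\rm hit}=\sup_{\pi,s}1/\nu_\pi(s)$. Assumption 4 then holds at radius $R$ with $\alpha=1$ and $\beta=At_{\rm hit}N/\Delta$, and the total expected regret is polylogarithmic in $T$.

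### 4.1 Construction and Properties of the Reference Law

All blocks of a phase are compared with one law on episodes. Fix $c$ and $\mathcal E$, and put

$$\bar P_\pi=\frac1{8\tau}\sum_{t=0}^{8\tau-1}P_\pi^t,\qquad\nu^-=\nu_c\bar P_{\pi^-}^{\,\ell},\qquad\sigma=N\nu_c(\Omega_{\mathcal E})\le1 .$$

Let $\mathbb Q$ be the law of $U'+1$ steps of $\pi^+$ started from $\nu^-$. The same experiment with $\pi_\theta$ has law $f_\theta\mathbb Q$.

**Lemma 1.** Under Assumptions 1 and 2:

- (a) $\|\bar P_{\pi^-}^{\,\ell}(s,\cdot)-\nu^-\|_{\rm TV}\le2^{-\ell}$ for all $s$.
- (b) $|\mathbb Q(Yf_\theta)-J(\theta)|\le2^{-\ell}$ for all $\theta\in\mathcal E$.
- (c) $\sigma/8\le\mathbb Q(\overline\varphi)\le2\sigma$.
- (d) Some $\tilde h$ with $\mathrm{sp}(\tilde h)\le6\tau$ satisfies $J(c)-\sigma+\tilde h\le r_\pi+P_\pi\tilde h$ for both $\pi=\pi^-$ and $\pi=\pi^+$.

Part (a) is the reset property. Parts (c) and (d) show that the same quantity $\sigma$ governs the length of the list $\mathcal D$ and the cost of probing.

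## 5 CONCLUSION

Lipschitz continuity and local improvability suffice for square-root regret on a single trajectory. One algorithm also attains the faster rates, down to polylogarithmic regret, and these rates are minimax optimal up to logarithms.

Three limitations remain. Algorithm 1 enumerates a net of size $T^{\mathcal O(d)}$, and we prove the fast rates only for it. Adapting to $\tau$ increases the dependence on the problem constants. The lower bound uses a metric tree of covering dimension $d$, so smooth Euclidean classes may admit better constants.

## Appendix A. Proof Outline

The *record* of Algorithm 1 consists of the block outputs, the draws $\vartheta$ and the acceptance decisions. It determines all centres, sets, estimates and phase lengths.

We first analyze an *ideal experiment*. Given the past, each probe has law $\mathbb Q$. Each evaluation block for $\theta$ gives an output with probability $p_0$, and that output has law $f_\theta\mathbb Q$. The next two lemmas concern one phase of this experiment with $m_j\le T$, conditionally on its past.

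**Lemma 2.** With probability at least $1-5|\mathcal E|e^{-\iota}$, at the end of step 2,

$$\sigma m_j/48-\iota\le|\mathcal D|\le2\sigma m_j+\iota,\tag{5}$$
$$\mathbb Q(\overline\varphi\,\varphi_\theta/D)\le3\Lambda/m_j\qquad\text{for all }\theta\in\mathcal E.\tag{6}$$

**Lemma 3.** Given any outcome of step 2 satisfying (6), with probability at least $1-2|\mathcal E|e^{-\iota}$,

$$\big|\hat J(\theta)+\mathbb Q(Y\underline f)-J(\theta)\big|\le\eta_j\qquad\text{for all }\theta\in\mathcal E.\tag{7}$$

The shift $\mathbb Q(Y\underline f)$ is common to all candidates, so it does not affect elimination.

Let $\mathcal G$ be the event that (5) holds whenever step 2 finishes within $T$ steps, and (7) holds whenever step 3 does. For Theorem 3, we allow the algorithm to be *paused* between blocks and resumed from another state.

**Lemma 4.** In the true MDP, with or without pauses, $\Pr(\mathcal G)\ge1-\delta/2$.

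*Proof.* There are at most $T$ phases. In the ideal experiment, $\mathcal G$ therefore fails with probability at most $7T(4T)^de^{-\iota}\le7\delta/32$.

Consider a true block started at $s$. In a probe, and in an evaluation block conditioned on all heads, $s_U$ has law $\bar P_{\pi^-}^{\,\ell}(s,\cdot)$. By Lemma 1(a), the conditional law of the output is within $2^{-\ell}$ of the ideal one, whatever the past. Coupling block by block, the laws of the two records differ by at most $T2^{-\ell}\le\delta/16$. Finally, $\mathcal G$ is determined by the record. ∎

On $\mathcal G$, a stage that ends in phase $j$ gains more than $\eta_j$. Its centre is within $\mathcal O(\kappa\eta_j/R)$ of the floor. Few such stages can therefore occur above the floor, and Appendix D sums their costs.

## Appendix B. Proof of Lemma 1

Write $\Omega=\Omega_{\mathcal E}$. Since $\underline\pi\le\pi_c\le\overline\pi$, both $\pi^-(\cdot|s)$ and $\pi^+(\cdot|s)$ are within total variation $\Omega(s)\le1/N$ of $\pi_c(\cdot|s)$.

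**(a)** Assumption 1 gives $\|\bar P_\theta(s,\cdot)-\nu_\theta\|_{\rm TV}\le1/8$ for every $\theta$. Coupling actions gives $\|P_{\pi^-}^t(s,\cdot)-P_c^t(s,\cdot)\|_{\rm TV}\le t/N$. Each row of $\bar P_{\pi^-}$ is thus within $1/8+4\tau/N\le1/4$ of $\nu_c$. Hence $\bar P_{\pi^-}$ contracts total variation by a factor $1/2$.

**(b)** We have $\mathbb Q(Yf_\theta)=\nu^-\bar P_\theta^{\,\ell}r_\theta$. The kernel $\bar P_\theta$ fixes $\nu_\theta$ and contracts total variation by a factor $1/4$.

**(c)** Let $\psi(s)=\mathbb E[\sum_{t=0}^{U'}\Omega(s_t)]$ under $\pi_c$ from $s_0=s$. Write $\overline\varphi=(\overline f-f_c)+(f_c-\underline f)$, and expand

$$\prod_t\overline\pi_t-\prod_t\pi_{c,t}=\sum_t\Big(\prod_{v<t}\pi_{c,v}\Big)(\overline\pi_t-\pi_{c,t})\prod_{v>t}\overline\pi_v .$$

Expand $f_c-\underline f$ likewise, with $\pi_c$ before time $t$ and $\underline\pi$ after it. In both expansions, integrating out the steps after $t$ gives a factor in $[1/3,3]$. The masses of the two middle factors add up to $\Omega(s_t)$. Therefore

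$$\nu^-(\psi)/3\le\mathbb Q(\overline\varphi)\le3\nu^-(\psi).$$

Since $\mathbb EU'=(N-\ell)/2$, we have $\nu_c(\psi)\in[7\sigma/16,\sigma/2]$. Assumption 1 gives $\mathrm{sp}(\psi)\le2\tau/N\le1/16$. Also

$$\|\nu_cP_{\pi^-}^t-\nu_c\|_{\rm TV}\le t\,\|\nu_cP_{\pi^-}-\nu_c\|_{\rm TV}\le t\,\nu_c(\Omega),$$

so $\|\nu^--\nu_c\|_{\rm TV}\le\sigma$. Thus $\nu^-(\psi)\in[3\sigma/8,9\sigma/16]$, which proves (c).

**(d)** The function $r_c-N\Omega$ has span at most $2$ and $\nu_c$-mean $J(c)-\sigma$. Lemma 5 in Appendix H gives $\tilde h$ with $\mathrm{sp}(\tilde h)\le6\tau$ and

$$J(c)-\sigma+\tilde h=r_c-N\Omega+P_c\tilde h .$$

Replacing $\pi_c$ by $\pi^\pm$ changes $r_c+P_c\tilde h$ by at most $(1+6\tau)\Omega\le N\Omega$. ∎

## Appendix C. Proof of Lemmas 2 and 3

Write $m=m_j$, $b=b_j$ and $\omega=\mathbb Q(\overline\varphi)$. Any random variable $X\in[0,1]$ satisfies

$$\mathbb Ee^{-X}\le\mathbb E\frac1{1+X}\le e^{-\mathbb EX/2},\qquad\mathbb Ee^X\le e^{2\mathbb EX}.\tag{8}$$

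### C.1 Proof of Lemma 2

The length $|\mathcal D|$ is binomial with mean $\omega m/3$. By (8) and Markov's inequality, it lies in $[\omega m/6-\iota,\ 2\omega m/3+\iota]$ except with probability $2e^{-\iota}$. Lemma 1(c) then gives (5).

If $\omega=0$, (6) is immediate, so assume $\omega>0$. In repetition $i$, let $\vartheta_i\sim q_i$ be the draw, $z_i$ the episode and $\zeta_i$ the acceptance indicator. Let $w_i$ and $D_i$ be the values after that repetition. Define

$$g_i(\theta)=\zeta_i\frac{\iota\varphi_\theta(z_i)}{D_{i-1}(z_i)},\qquad\bar g_i(\theta)=\frac\iota3\,\mathbb Q\Big(\frac{\overline\varphi\,\varphi_\theta}{D_{i-1}}\Big),\qquad X_i=\frac{3\zeta_i\bar g_i(\vartheta_i)}\omega,$$

and $k_i=\sum_\theta q_i(\theta)\bar g_i(\theta)$. Since $D_{i-1}\ge\iota\overline\varphi$, both $g_i(\theta)$ and $X_i$ lie in $[0,1]$. Their conditional means are $\bar g_i(\theta)$ and $k_i$. For the latter, note that $\zeta_i$ is independent of $\vartheta_i$ and has mean $\omega/3$.

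At an episode with $\overline\varphi>0$, put $y_i=\zeta_i\varphi_{\vartheta_i}/\overline\varphi\in[0,1]$. Using $f_\theta\ge\varphi_\theta$, and $x\le2\log(1+x)$ on $[0,1]$,

$$\sum_i\frac{\zeta_i\varphi_{\vartheta_i}}{D_{i-1}}\le\sum_i\frac{y_i}{\iota+\sum_{l<i}y_l}\le2\log(1+m).$$

Integrating against the probability measure $\overline\varphi\,\mathbb Q/\omega$ gives $\sum_iX_i\le2\iota\log(1+m)$.

Let $W_i=\sum_\theta w_i(\theta)$. Its conditional mean is $W_{i-1}(1+k_i)$. Together with (8), this shows that

$$W_i\,e^{-\sum_{l\le i}k_l},\qquad\frac{e^{\sum_{l\le i}\bar g_l(\theta)/2}}{w_i(\theta)},\qquad e^{\sum_{l\le i}(k_l/2-X_l)}$$

are supermartingales, with initial values $|\mathcal E|$, $1$ and $1$. Except with probability $3|\mathcal E|e^{-\iota}$, all of them are at most $e^\iota$ at $i=m$. Since $w_m(\theta)\le W_m$,

$$\tfrac12\sum_i\bar g_i(\theta)\le\log W_m+\iota\le\sum_ik_i+2\iota\le2\sum_iX_i+4\iota\le\tfrac12\iota\Lambda .$$

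The functions $D_i$ increase with $i$, so $\bar g_i(\theta)\ge\frac\iota3\mathbb Q(\overline\varphi\varphi_\theta/D_m)$. This gives (6). ∎

### C.2 Proof of Lemma 3

The evaluation blocks are independent, and $\sum_{\vartheta\in\mathcal D}f_\vartheta=D-\iota\overline\varphi$. Hence

$$\mathbb E\hat J(\theta)=\mathbb Q(Y\varphi_\theta)-\iota\,\mathbb Q(Y\overline\varphi\varphi_\theta/D).$$

By (6), the subtracted term lies in $[0,3/b]$. Each block contributes a number in $[0,3/(b\iota)]$ to (3). The second moments of these contributions sum to at most

$$\frac1{p_0b}\mathbb Q\Big(\frac{\varphi_\theta^2}D\Big)\le\frac{9\Lambda}{bm}=\frac9{\iota b^2}.$$

Bernstein's inequality bounds the deviation from the mean by $(\sqrt{18}+2)/b\le7/b$, except with probability $2e^{-\iota}$. With Lemma 1(b), the error in (7) is at most $10/b+2^{-\ell}$. This is at most $\eta_j$ because $2^j\le T$. A union bound over $\theta$ completes the proof. ∎

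## Appendix D. Proof of Theorems 1 and 3

Put $\bar J=J^*-\epsilon$, $x(c)=\bar J-J(c)$ and $K=1+\kappa/R$. Then $8\ell\le N\le K\le2\kappa\Gamma N$.

### D.1 Proof of Theorem 1

Truncate the algorithm after $n\le T$ of its own steps, and work on $\mathcal G$. Every phase that starts has $2^j\le T$, and hence $j\le\ell$. The *height* of a stage is the index of its last phase, complete or not.

**Step 1: Elimination.** Let $\theta^\sharp$ maximize $J$ over the initial set of a stage. By (7), $\theta^\sharp$ is never deleted, and every survivor of phase $j$ is within $5\eta_j$ of it in value. So during phase $j$,

$$J(\theta)\ge J(\theta^\sharp)-10\eta_j\ge J(c)-10\eta_j\qquad\text{for all }\theta\in\mathcal E.\tag{9}$$

For $j=1$ this is trivial.

If phase $j$ deletes $c$, then (7) gives $J(\hat\theta)>J(c)+\eta_j$. The centres therefore improve and stay in $\Theta_0$.

By Lemma 5, the net loses at most $2\tau\Gamma R/T\le1/T\le\eta_j$ in value. Apply the first inequality of (9) to $c$, and then Assumption 3. Any stage that reaches phase $j$ satisfies

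$$x(c)\le11K\eta_j.\tag{10}$$

**Step 2: Regret decomposition.** Attach a pair $(J_t,h_t)$ to each step. It is $(J(\theta),h_\theta)$ from Lemma 5 when the step plays $\pi_\theta$. It is $(J(c)-\sigma,\tilde h)$ from Lemma 1(d) in a probe. Let $r_t$ be the reward and $s_t'$ the next state. Conditioning on the past before the coin and action of step $t$,

$$J_t+h_t(s_t)\le\mathbb E_t[r_t+h_t(s_t')].$$

Let $\mathsf M_n$ be the sum over $t<n$ of $\mathbb E_t[r_t+h_t(s_t')]-r_t-h_t(s_t')$. This is a martingale with increments bounded by $7\tau$.

Call each of the following a *run*: the probes of a phase, the evaluation blocks of one list entry, and the padding of a phase. The terms $h_t(s_t')-h_t(s_t)$ telescope along a run. Define the cost of a phase or stage as $\sum_t(\bar J-J_t)$ plus $6\tau$ for each of its runs. Then

$$\mathrm{Reg}_n\le n\epsilon+\text{total cost}+\mathsf M_n+6\tau\cdot\#\text{pauses}.\tag{11}$$

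**Step 3: Cost of a stage.** Consider a stage of height $j$ and length $n_{\rm st}$. Let its phase $i$ have length $n_i$ and spread parameter $\sigma^{(i)}$. That phase has at most $3+n_i/(2Nb_i)$ runs. By (9), its cost is at most

$$n_i\big(x(c)+11\eta_i\big)+O_i,\qquad O_i=2Nm_i\sigma^{(i)}+18\tau .$$

If the phase is complete, then $\eta_in_i\ge24N(M+|\mathcal D|)$. By (5), this is at least $Nm_i\sigma^{(i)}/2$, and it also exceeds $18\tau$. Hence $O_i\le5\eta_in_i$.

If phase $j\ge2$ is incomplete, then $O_j\le2O_{j-1}\le10\eta_{j-1}n_{j-1}$, because deleting candidates cannot increase the spread. An incomplete first phase occurs at most once, and we set aside its term $O_1\le50NM$.

Padding ensures that $\eta_in_i\le\eta_{j-1}n_{j-1}\le2\eta_jn_{\rm st}$ for $i<j$. The stage therefore costs at most

$$n_{\rm st}x(c)+26\sum_{i\le j}\eta_in_i\le n_{\rm st}\big(x(c)+7K\eta_j\big)\le18K\eta_jn_{\rm st}.\tag{12}$$

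Here we used $52\ell\le7K$ and (10).

A stage of height $j$ with positive cost has $-7K\eta_j<x(c)\le11K\eta_j$. Each completed stage of this height lowers $x$ by more than $\eta_j$, and $x$ never rises. So at most $19K$ stages of height $j$ have positive cost.

**Step 4: Length of a stage.** By (9), (10) and Assumption 4,

$$\sigma^{(i)}\le\sigma_i:=\beta(\epsilon+21K\eta_i)^\alpha .$$

By (5), phase $i$ before padding has length at most $\bar n_i=4Nm_i(1+\sigma_ib_i)$. Since $\alpha\le1$, the product $\sigma_ib_i$ is nondecreasing, so $\bar n_i\ge2\bar n_{i-1}$. By induction, the bound $\bar n_i$ also holds after padding. Hence $n_{\rm st}\le2\bar n_j$, and (12) is at most $CKNM(1+\sigma_j2^j)$.

**Step 5: Summation.** Fix $\gamma>0$. By (12), the stages with $K\eta_j\le\gamma$ cost at most $18\gamma n$ in total. For the other stages, $\sigma_j2^j\le21K\beta(\epsilon+\gamma)^\alpha/\gamma$, because $y\mapsto(\epsilon+y)^\alpha/y$ is nonincreasing. There are at most $\ell$ heights, so

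$$\text{total cost}\le18\gamma n+C\ell K^2NM\Big(1+\frac{K\beta(\epsilon+\gamma)^\alpha}\gamma\Big).\tag{13}$$

Note that $\ell K^3NM=\tilde{\mathcal O}(V)$ and $\ell K^2NM=\tilde{\mathcal O}(V/(\kappa\Gamma\tau))$.

For part (a), take $\alpha=0$, $\beta=1$ and $\gamma=\sqrt{V/n}$. By Azuma's inequality, with probability at least $1-\delta/2$, we have $\mathsf M_n\le7\tau\sqrt{2n\log(2T/\delta)}$ for all $n\le T$. When $n\le V$, use $\mathrm{Reg}_n\le n\le\sqrt{Vn}$ instead. Thus, with probability at least $1-\delta$, for some deterministic $V'=\tilde{\mathcal O}(V)$,

$$\mathrm{Reg}_n\le n\epsilon+\sqrt{V'n}+6\tau\cdot\#\text{pauses}\qquad\text{for all }n\le T.\tag{14}$$

For part (b), use $(\epsilon+\gamma)^\alpha\le\epsilon^\alpha+\gamma^\alpha$ in (13), with

$$\gamma=\max\Big\{\sqrt{\beta\epsilon^\alpha V/T},\ (\beta V/T)^{1/(2-\alpha)}\Big\}.$$

This gives the claimed bound for $\mathrm{Reg}_T-\mathsf M_T$ on $\mathcal G$. On the complement, which has probability at most $1/T$, we have $\mathrm{Reg}_T-\mathsf M_T\le8\tau T$. Since $\mathbb E\mathsf M_T=0$, part (b) follows. ∎

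### D.2 Proof of Theorem 3

If $\tau>\sqrt T$, the claimed bound exceeds $T$. Otherwise, we combine copies of Algorithm 1 by an optimistic index, following the idea of Cutkosky et al. (2020).

Choose $I$ with $2^I\in[\sqrt T,2\sqrt T)$. For $0\le i\le I$, copy $i$ uses $2^i$ in place of $\tau$. Divide time into slots of length $H=16\ell2^I$, a multiple of every block length. Suppose copy $i$ has played $n_i$ steps and collected reward $S_i$. Give the next slot to the copy with the largest index $(S_i+\sqrt{dT})/n_i$, read as $+\infty$ when $n_i=0$.

The copy with $2^i\in[\tau,2\tau)$ satisfies (14), with at most $n_i/H$ pauses. To apply (14), we may imagine that this copy continues after time $T$ until it has played $T$ steps. Since $\sqrt{V'n}\le\sqrt{dT}+V'n/(4\sqrt{dT})$, its index never falls below $\bar J-y$, where

$$y=\frac{V'}{4\sqrt{dT}}+\frac{12\tau}H .$$

Every copy therefore has $n_i\bar J-S_i\le yn_i+\sqrt{dT}$ at the start of its last slot. That slot adds at most $H$. Summing over copies gives $\mathrm{Reg}_T-T\epsilon\le yT+(I+1)(\sqrt{dT}+H)$, which is the stated bound. ∎

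## Appendix E. Proof of Theorem 2

**Parameters.** We fix a small absolute constant $c_0$, then a small $c_1$, and finally a large $C_*$. Put

$$m=\lfloor\tau/4\rfloor,\qquad L=\lfloor\kappa\Gamma m/16\rfloor,\qquad w=c_1\beta\gamma_*^\alpha\le1,\qquad n=wT/m,$$
$$n_0=\lceil600n/L\rceil,\qquad\eta=\sqrt{c_0d/n_0},\qquad\gamma=w\eta L .$$

Then $V\asymp dL^3m$ and $n\ge c_1C_*^2V/m$. For large $C_*$, this gives $L\ge10^4$, $n\ge L$ and $\eta(L+2)\le1/4$. Also $\gamma^2\asymp wV/T=c_1\gamma_*^2$, with constants depending only on $c_0$. For small $c_1$, it follows that

$$\gamma\le\gamma_*,\qquad w\le\beta(\gamma/24)^\alpha.\tag{15}$$

Choose $\mathcal C\subset\{\pm1\}^d$ such that distinct words agree in at most $5d/8$ coordinates. Greedy selection and Hoeffding's inequality give $|\mathcal C|\ge e^{d/32}$.

**The MDPs.** Each hidden sequence $v^*=(v_1^*,\dots,v_L^*)\in\mathcal C^L$ defines an MDP. It starts in a state called *off*.

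- In *off*, the reward is $1/2$. With probability $w/m$ the next state is *ready*, with a uniform context $i\in\{1,\dots,d\}$. Otherwise it remains *off*.
- In *ready*, the action *wait* pays $1/2-\eta L/4$ and redraws the context.
- Every other action in *ready* is a *trial*. It pays $1/2$ and draws a bit with mean $1/2+\eta\cdot\text{score}$. The next $m$ states display and pay this bit, whatever the actions. The process then returns to *off*.

One trial action, the root action, has score $0$ and level $\lambda=-1$. The others are pairs $(p,y)$, where $p$ is a sequence of $|p|<L$ words of $\mathcal C$ and $y\in\{\pm1\}$. The level $\lambda$ of $(p,y)$ is the length of the longest common prefix of $p$ and $v^*$. In context $i$,

$$\text{score}=2\lambda-|p|-3+4\cdot\mathbf 1\{\lambda=|p|,\ y=v^*_{\lambda+1}(i)\}.$$

All scores lie in $[-L-2,L]$, and each is at most $\lambda+1$.

**The policy class.** Let $\Theta$ be the metric tree whose vertices are the sequences of at most $L$ words. Each edge is a segment of length $e_0=8/(\Gamma m)$. Let $\theta_0$ be the root and $R_0=e_0/2$.

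In a ready state with context $i$, the vertex $(p,v)$ plays the trial $(p,v(i))$ with probability $1/m$ and waits otherwise. The root uses the root action in the same way. Policies are interpolated linearly along edges, and all of them wait outside the ready states.

**Assumptions 1 and 2.** Under these policies, *off* is reached from any state in expected time at most $2m$. Lemma 6 gives Assumption 1.

A ball of radius $u\le R_0$ lies in the edges meeting one vertex. In a given context, the policies on those edges use at most four trial actions. Each has a probability that is $1/(me_0)$-Lipschitz, so $\Omega_{\mathcal E}\le8u/(me_0)=\Gamma u$. The ball has a $\xi$-net of size at most $(2^d+1)\lceil u/\xi\rceil\le(3u/\xi)^d$.

**Assumptions 3 and 4.** Let $\Phi(\theta)$ be the mean score of a trial of $\pi_\theta$. It is affine along edges, and its values at the vertices are as follows.

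- The prefix of $v^*$ of length $j$ has $\Phi=j$.
- A wrong child of that prefix has $\Phi\in[j-3,j-\frac12]$.
- The children of that wrong child have $\Phi=j-4$, and each further generation loses $1$.

So $\Phi$ rises by at least $1/2$ along every edge directed towards $v^*$. The renewal reward theorem gives

$$J(\theta)=\frac12+\frac{w\eta}{1+2w}\Big(\Phi(\theta)-\frac{(m-1)L}{4m}\Big).$$

Put $\bar J=J(v^*)\ge\frac12+\frac\gamma4$ and $\epsilon=J^*-\bar J$.

On $\Theta_0$ we have $L-\Phi\le L$. Moving a distance $u$ towards $v^*$ either reaches it or raises $\Phi$ by at least $u/(2e_0)\ge uL/\kappa$. This proves Assumption 3.

Playing the best trial without waiting earns at least $\frac12+\frac\gamma{1+2w}$, and no policy earns more than $\frac12+\gamma$. Thus $\gamma/24\le\epsilon\le\gamma\le\gamma_*$. The ready states have stationary mass at most $w$, so $\nu_c(\Omega_{\mathcal E})\le w\Gamma u$. Since $J^*-J(\theta)\ge\epsilon$ for all $\theta$, (15) proves Assumption 4.

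**Information at one level.** Draw $v^*$ uniformly and fix any algorithm. For $0\le j<L$, a *$j$-trial* is a trial of level at least $j$. Let $E_j$ be the event that $\sum(\lambda-j)^2\ge n_0/2$, where the sum runs over the first $n_0$ of the $j$-trials, or over all of them if there are fewer. We claim that

$$\Pr(E_j)\le1/100.\tag{16}$$

Let $\Pr'$ be the law obtained by changing the score of every $j$-trial to $2j-|p|-3$. Under $\Pr'$, the history and $(v_1^*,\dots,v_j^*)$ are jointly independent of the later words. Given the former, a $j$-trial has $\lambda-j\ge k$ with probability at most $|\mathcal C|^{-k}$. Its conditional mean of $(\lambda-j)^2$ is then at most $2/|\mathcal C|$. Markov's inequality gives $\Pr'(E_j)\le4/|\mathcal C|$.

Stop the history at the first $j$-trial that is the $n_0$-th one or that brings the sum to at least $n_0/2$. Stop after its action is chosen and before its bit is drawn. If there is no such trial, stop at time $T$. The event $E_j$ is determined by $v^*$ and this stopped history.

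The two scores of a $j$-trial differ by at most $2(\lambda-j)+4$. For Bernoulli means in $[1/4,3/4]$, relative entropy is at most $16/3$ times the squared difference. By the chain rule, the laws of $v^*$ and the stopped history satisfy

$$\mathrm{KL}(\Pr\,\|\,{\Pr}')\le\tfrac{16}3\eta^2\big(8\cdot\tfrac{n_0}2+32n_0\big)=192c_0d .$$

Data processing gives $\Pr(E_j)\log(1/{\Pr}'(E_j))\le\mathrm{KL}+\log2$. Hence

$$\Pr(E_j)\le\frac{192c_0d+\log2}{d/32-\log4},$$

which proves (16) for small $c_0$ and large $d$.

**Regret.** Let $\bar n=\lceil2n\rceil\le3n$, and let $N_j$ count the $j$-trials among the first $\bar n$ trials. If $N_j\ge n_0$ and $E_j$ fails, at least $n_0/2$ of these trials have level exactly $j$. This can happen for at most $2\bar n/n_0\le L/100$ values of $j$. With (16),

$$\mathbb E\sum_{j=0}^{L-1}N_j\le\bar n\cdot\frac{2L}{100}+Ln_0\le0.06\,nL+601n .$$

The sum $\sum_jN_j$ equals the sum of $\lambda+1$ over the first $\bar n$ trials.

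The total number of trials is dominated by a binomial variable $Z$ with mean $n$, and $\mathbb E(Z-2n)_+\le\mathrm{Var}(Z)/(4n)\le1/4$. Later trials therefore add at most $L/4$ to the expected sum of $\lambda+1$. Since $L\ge10^4$, the expected sum over all trials is at most $nL/8$.

In conditional expectation, a trial contributes at most $m\eta(\lambda+1)$ to $\sum_t(r_t-\frac12)$. Waiting contributes a negative amount. So $\mathbb E\sum_t(r_t-\frac12)\le m\eta nL/8=\gamma T/8$, and

$$\mathbb E[\mathrm{Reg}_T-T\epsilon]=\mathbb E\sum_t(\bar J-r_t)\ge\gamma T/8 .$$

Some $v^*$ attains at least this average. Since $\gamma\asymp\gamma_*$, the theorem follows. ∎

## Appendix F. Proof of Theorem 4

Keep $x(c)=J^*-\epsilon-J(c)$ and $K=1+\kappa/R$. Consider a completed round at level $j$, so that $4^j\le T$. On $\mathbb B(c,R)$, (4) gives

$$W_\theta\le e^{1/3},\qquad\|\nabla W_\theta\|\le1/R,\qquad\|\nabla^2W_\theta\|\le\chi/R^2 .$$

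Let $\tilde J(\theta)$ be the average, over the blocks, of the conditional mean of $YW_\theta$ given the past. As in Lemma 1(b), $|\tilde J-J|\le2^{-\ell}$.

For fixed $\theta$, the vector $R(\nabla\hat J-\nabla\tilde J)$ is an average of $k=32\iota'4^j$ martingale differences of norm at most $2$. By Pinelis (1994), the sum of such differences has norm at least $y$ with probability at most $2e^{-y^2/(8k)}$. Apply this with $y=k\eta_j/2$ on a net of radius $\eta_jR/(4\chi)$, which has at most $(12\chi T)^d$ points. The Hessian bound extends the estimate to the whole ball. With probability at least $1-\delta/2$, every completed round then satisfies

$$\sup_{\mathbb B(c,R)}\|\nabla\hat J-\nabla\tilde J\|\le\eta_j/R .$$

Put $u=\eta_jR/\chi$. All points considered in step 3 lie in $\mathbb B(c,R)$. For $\|\theta'-\theta\|\le u$, Taylor's theorem gives

$$\big|J(\theta')-J(\theta)-\langle\nabla\hat J(\theta),\theta'-\theta\rangle\big|\le\frac{\eta_ju}R+\frac{\chi u^2}{2R^2}+2^{1-\ell}\le\frac{2\eta_j^2}\chi .$$

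Each move therefore gains at least $\eta_j^2/\chi$. All iterates stay in $\Theta_0$, and a round without a stall gains at least $\eta_j$. At a stall, no point of $\mathbb B(\theta,u)$ gains more than $5\eta_j^2/\chi$, so Assumption 3 gives $x(\theta)\le5K\eta_j$.

It follows that every round at level $j$ has $x(c)\le10K\eta_j$, and at most $10K+1$ of them have $x(c)>0$. Each lasts at most $32N\iota'4^j$ steps. Splitting the levels at $K\eta_j=\gamma$, the sum of $x(c)$ over all steps is at most $10\gamma T+CK^3N\iota'/\gamma$. For the best $\gamma$, this is $\tilde{\mathcal O}(\sqrt{VT})$.

Since $J\in[0,1]$, level $j$ has at most $2^j+1$ rounds. There are thus $\mathcal O(\sqrt T)$ rounds in all. The telescoping and martingale terms of (11) add $\tilde{\mathcal O}(\tau\sqrt T)$ with probability at least $1-\delta/2$.

Finally, a completed round makes at most $\chi2^j\le\chi\sqrt T$ passes over its own data, which gives the operation count. ∎

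## Appendix G. Proof of Proposition 1

**(a)** Ergodicity gives $\|P_\theta^t(s,\cdot)-\nu_\theta\|_{\rm TV}\le2^{-\lfloor t/t_{\rm mix}\rfloor}$. Summing over $t$ gives Assumption 1.

On $\mathbb B(c,u)$ we have $e^{-Gu}\pi_c\le\pi_\theta\le e^{Gu}\pi_c$. Since $e^{Gu}-e^{-Gu}\le3Gu$ for $Gu\le1$, Assumption 2 follows. The Fisher matrix has trace between $\mu d$ and $G^2$, so $d\le G^2/\mu$.

GMA's gradient domination lemma states that

$$J^*-J(\theta)\le\sqrt{\epsilon_{\rm bias}}+(G/\mu)\|\nabla J(\theta)\|.$$

Its proof uses the score, transferred error and Fisher bounds only at the point $\theta$, so it holds on $\Theta_0$.

Fix $c\in\Theta_0$, put $g=\sup_{\mathbb B(c,u)}J-J(c)$, and take $y>g/u$. As in Ekeland's variational principle, let $\theta$ maximize $J(\theta)-y\|\theta-c\|$ over the ball. Then $y\|\theta-c\|\le J(\theta)-J(c)\le g$. So $\theta$ lies in $\Theta_0$ and in the interior of the ball, and $\|\nabla J(\theta)\|\le y$. Thus

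$$J^*-J(c)\le g+\sqrt{\epsilon_{\rm bias}}+(G/\mu)\,y .$$

Letting $y\downarrow g/u$ gives Assumption 3.

**(b)** Probabilities sum to one, so the range of $\pi_\theta(a^*(s)|s)$ over $\mathcal E$ is at most the sum of the ranges for the other actions. Hence

$$\Omega_{\mathcal E}(s)\le2\Gamma u\big(1-\pi_c(a^*(s)|s)\big).$$

Let $D_c=J^*-J(c)$, and let $p_c$ be the stationary probability that $\pi_c$ plays an action other than $a^*$. By the performance difference identity, $D_c$ is the stationary mean loss in optimal action value. So for every $y>0$,

$$p_c\le\nu_c\{\mathrm{gap}<y\}+D_c/y .$$

Take $y=\Delta(D_c/\Delta)^{1-\alpha}$, or let $y\downarrow0$ if $D_c=0$. This gives $p_c\le2(D_c/\Delta)^\alpha$, and so $\nu_c(\Omega_{\mathcal E})\le4\Delta^{-\alpha}\Gamma uD_c^\alpha$. ∎

## Appendix H. Auxiliary Lemmas

**Lemma 5.** Under Assumption 1, for every $\theta$ and bounded measurable $g$ there is $h$ with

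$$h-P_\theta h=g-\nu_\theta(g),\qquad\mathrm{sp}(h)\le3\tau\,\mathrm{sp}(g).$$

Write $h_\theta$ for this function when $g=r_\theta$. If Assumption 2 also holds and $\theta'\in\mathbb B(\theta,u)$ with $u\le R_0$, then $|J(\theta')-J(\theta)|\le2\tau\Gamma u$.

*Proof.* We may assume $\nu_\theta(g)=0$. Put $g_1=\frac1{8\tau}\sum_{t<8\tau}\sum_{v<t}P_\theta^vg$. Then $\|g_1\|_\infty\le\tau\,\mathrm{sp}(g)$, $\nu_\theta(g_1)=0$ and $(I-P_\theta)g_1=(I-\bar P_\theta)g$.

On functions of mean zero, $\bar P_\theta$ contracts the supremum norm by a factor $1/4$. Hence $h=\sum_{i\ge0}\bar P_\theta^{\,i}g_1$ converges, solves the equation, and has $\|h\|_\infty\le\frac43\tau\,\mathrm{sp}(g)$.

For the last claim,

$$J(\theta')-J(\theta)=\nu_{\theta'}\big(r_{\theta'}-r_\theta+(P_{\theta'}-P_\theta)h_\theta\big).$$

The two policies are within total variation $\Gamma u/2$ at every state. The right side is therefore at most $(1+3\tau)\Gamma u/2\le2\tau\Gamma u$ in absolute value. ∎

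**Lemma 6.** Suppose a finite Markov chain reaches a state $o$ from every state in expected time at most $H$. Then it satisfies the bound of Assumption 1 for any $\tau\ge2H$.

*Proof.* Fix a set $E$, and let $v_n$ be the expected number of visits to $E$ in $n$ steps from $o$. Then $0\le v_n-v_{(n-k)_+}\le k$ for every $k\ge0$. By the strong Markov property at the hitting time of $o$, the expected number of visits from any initial law is within $H$ of $v_n$. Compare a point mass with the stationary law. ∎
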